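# Control of the Stefan Problem without Delay Compensation: The Optimal Rate of Smooth Memoryless Feedback for Long Delays

Claude

*Autonomous unpublished manuscript*

**Summary.** Predictor feedback for the one-phase Stefan problem with actuator delay $D$ stores the input history. This paper determines how much speed is lost without that memory. Let $\tau$ be the diffusion time of the liquid layer at the setpoint. We consider all feedback laws that depend on the present temperature profile, interface position and boundary flux, and that are differentiable at the equilibrium. No such law has an exponential decay rate above $\min\{5/(2D),\,2/D+\tau/D^2\}$. Once $D/\tau$ exceeds an absolute constant, none has a rate above $2/D$. Conversely, under a setpoint restriction, an explicit memoryless law keeps the heat input positive and attains every rate below $\min\{2/D,\pi^2/(4\tau)\}$. For long delays the optimal rate in this class is therefore exactly $2/D$, whereas the predictor approaches $\pi^2/(4\tau)$ for every delay.

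**Keywords:** Stefan problem, input delay, memoryless feedback, performance limitations, entire functions

## 1 INTRODUCTION

### 1.1 Background

The Stefan problem describes melting by a heat equation on a domain whose length is itself a state. Backstepping stabilizes the interface by feeding back the energy still needed to reach the setpoint [1]. For a delayed actuator, Koga, Bresch-Pietri and Krstic [2] subtract the heat that has been commanded but not yet delivered. They prove that this law is an exact predictor, keeps the input positive and is exponentially stabilizing. Later work treats sampled data [3], actuator dynamics [4] and safe tracking [5].

The case for the predictor in [2] is a simulation against one uncompensated controller, and the norm decay rate certified there is at most $1/(4eD)$. This leaves open whether the memory is needed. The plant is infinite-dimensional, and its temperature profile carries a record of the flux received in the past. A memoryless law has infinitely many gains with which to read this record, so it might imitate a dynamic compensator.

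Limitations of delayed static feedback have mainly been studied for finite-dimensional plants: see [6] for a numerical study and [7] for plants with real poles. For parabolic equations, [8] exhibits a delay threshold by way of a scalar example. The constant 2 is classical for PD and PID control of a *first-order* plant [9]. It corresponds to a dominant triple root [10], and Gulgonul [11] showed, with computer assistance, that the associated step response does not overshoot. These results do not give the optimal rate when every mode of a diffusion can be fed back with arbitrary gain.

### 1.2 Results and contributions

For memoryless laws that are differentiable at the equilibrium, this paper

- bounds the decay rate by $\min\{5/(2D),\,2/D+\tau/D^2\}$ for every delay;
- proves the exact bound $2/D$ when $D/\tau$ exceeds an absolute constant, so that the whole temperature profile gives no better rate than the energy and its derivative;
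- attains every rate below $\min\{2/D,\pi^2/(4\tau)\}$ for the nonlinear plant, with positive input and for large data satisfying a setpoint restriction.

The first result comes from a positivity condition on the heat trace that does not involve the gains. Its use is modeled on the explicit-formula bounds of number theory [12]. The second combines an identity of Schur–Cohn type with a weighted Bernstein inequality. The gains in the third are the known ones from [10, 11]. The additions here are an analytic positivity proof that allows a nonzero input history, and optimality for the Stefan problem.

### 1.3 Organization

Sections 2 and 3 give the model and the main results. Section 4 reduces the rate bounds to a question about zeros, which Sections 5 and 6 answer. Section 7 analyzes the explicit law, Section 8 compares it with the predictor, and Section 9 concludes.

## 2 DESCRIPTION OF THE PHYSICAL PROCESS

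The liquid occupies $0<x<s(t)$. As in [2], its temperature satisfies
$$T_t=\alpha T_{xx},\qquad -kT_x(0,t)=q_{\rm c}(t-D),\qquad T(s(t),t)=T_{\rm m},\qquad \dot s=-\beta T_x(s(t),t).$$
We measure length in units of the setpoint $s_{\rm r}$, and time (including $D$) in units of $\tau=s_{\rm r}^2/\alpha$. With $u=\beta(T-T_{\rm m})/\alpha$ and $q=\beta s_{\rm r}q_{\rm c}/(\alpha k)$, the plant becomes
$$u_t=u_{xx},\qquad -u_x(0,t)=f(t):=q(t-D),\qquad u(s(t),t)=0,\qquad \dot s=-u_x(s(t),t),\tag{1}$$
and the target is $u=0$, $s=1$.

**Assumption 1.** The data satisfy $s_0>0$, $u_0\in C^1[0,s_0]$, $u_0\ge0$ and $u_0(s_0)=0$. The past input on $[-D,0)$ is nonnegative and piecewise $C^1$.

The model is valid while $u\ge0$. For piecewise continuous $f\ge0$, problem (1) has a unique global classical solution, with $u\geq0$ and $\dot s\ge0$ [13]. This solution is smooth up to the interface for $t>0$ [14].

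Integration by parts gives, for any classical solution and any smooth $\varphi$,
$$\frac{d}{dt}\left(\int_0^{s}u\varphi\,dx+\int_1^{s}\varphi\,dx\right)=f\varphi(0)-\int_0^su_x\varphi'\,dx.\tag{2}$$
In particular, the energy deficit $E=1-s-\int_0^su\,dx$ obeys
$$\dot E(t)=-q(t-D).\tag{3}$$
The thermal modes at the setpoint decay at the rates $\lambda_n=\pi^2(n-\frac12)^2$, $n\geq1$. Note that $\cosh\sqrt p=\prod_n(1+p/\lambda_n)$ and $\sum_n1/\lambda_n=\frac12$.

## 3 CONTROL PROBLEM STATEMENT

In these units the predictor of [2] is
$$q(t)=c\left(E(t)-\int_{t-D}^tq(\theta)\,d\theta\right).\tag{4}$$
To describe laws without memory, put $\tilde u(y,t)=u(ys(t),t)$. This profile lies in $\mathcal X=\{w\in\mathcal H_1(0,1):w(1)=0\}$, where $\mathcal H_1$ is the usual Sobolev space.

**Definition 1.** A *smooth memoryless law* has the form
$$q(t)=K\big(\tilde u(\cdot,t),\,s(t)-1,\,-u_x(0,t)\big),$$
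where $K:\mathcal X\times\mathbb R^2\to\mathbb R$ vanishes at the origin and is Fréchet differentiable there. The map $K$ may depend on $D$.

**Definition 2.** A law *achieves the rate* $\mu>0$ if there is $M$ with the following property. For all small $\varepsilon>0$, the closed loop with $u_0=0$, $s_0=1-\varepsilon$ and zero past input has a global classical solution satisfying
$$\|u(\cdot,t)\|_{\mathcal H_1(0,s(t))}+|s(t)-1|+|q(t)|\le M\varepsilon e^{-\mu t}.\tag{5}$$
It does so *safely* if also $q\ge0$. We write $\mu_*(D)$ for the supremum of the rates achieved safely by smooth memoryless laws.

Definition 2 tests only small setpoint changes from rest. The following bounds therefore also hold under any stronger notion of exponential stability.

**Theorem 1.** *Suppose that a smooth memoryless law achieves the rate $\mu$, safely or not.*

*(a) For every $D>0$, $\ \mu\le\min\{5/(2D),\ 2/D+1/D^2\}$.*

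*(b) There is an absolute constant $D_0$ such that $\mu\le2/D$ whenever $D\ge D_0$.*

**Theorem 2.** *Let Assumption 1 hold, and suppose that*
$$E(0)>6D\sup_{[-D,0)}q.\tag{6}$$
*Under the smooth memoryless law*
$$q(t)=e^{-2}\left(\frac4D\,E(t)+u_x(0,t)\right),\tag{7}$$
*the solution is global and satisfies $q>0$, $u\ge0$, $\dot s\ge0$ and $s<1$. For each $0<\mu<\min\{2/D,\lambda_1\}$ there is $C=C(D,\mu)$ such that*
$$\|u(\cdot,t)\|_{\mathcal H_1}+|s(t)-1|+\sup_{[t-D,t]}|q|\le C\big(\|u_0\|_{\mathcal H_1}+1-s_0\big)e^{-\mu t}.$$

For zero past input, (6) is exactly the setpoint restriction of [2].

**Corollary 1.** *For every $D>0$,*
$$\min\Big\{\lambda_1,\frac2D\Big\}\le\mu_*(D)\le\min\Big\{\lambda_1,\frac5{2D},\frac2D+\frac1{D^2}\Big\}.$$
*The left inequality is an equality for $D\le8/\pi^2$ and for $D\ge D_0$. The supremum over $c$ of the rates achieved safely by the predictor (4) is $\lambda_1$ for every $D$.*

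Thus the predictor does not improve the optimal safe rate when $D\le8/\pi^2\approx0.81$, and it strictly improves it when $D>10/\pi^2\approx1.01$. The proofs occupy Sections 4–8.

## 4 THE CHARACTERISTIC FUNCTION

The derivative of $K$ at the origin has the form
$$(w,X,f)\mapsto-c_0X-c_1f+\int_0^1gw'\,dx,$$
with real $c_0,c_1$ and real $g\in L_2(0,1)$. Define
$$P(p)=p\cosh\sqrt p,\qquad N(p)=c_0+c_1P(p)+p\int_0^1g(x)\cosh\big(\sqrt p\,(1-x)\big)dx,$$
$$\chi(p)=P(p)+N(p)e^{-pD}.\tag{8}$$
Both $P$ and $N$ are entire, real on the real axis, and $O(e^{2\sqrt{|p|}})$.

In any right half-plane $\operatorname{Re}\sqrt p\to\infty$ as $|p|\to\infty$, so $L=N/P$ is bounded there for large $|p|$. Hence there is $x_1>0$ such that
$$|L(p)e^{-pD}|\le\tfrac12\quad\text{and}\quad|\chi(p)|\ge1\qquad\text{for }\operatorname{Re}p\ge x_1.\tag{9}$$
In particular, $\chi(p)>0$ for real $p\ge x_1$.

### 4.1 From the nonlinear loop to a zero-free half-plane

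**Lemma 1.** *If the law achieves the rate $\mu$, then*
$$\chi(p)\neq0\qquad\text{for }\operatorname{Re}p>-\mu.\tag{10}$$

*Proof.* Fix such a $p$. By (5), the Laplace transforms at $p$ of $\tilde u/\varepsilon$, $(s-1)/\varepsilon$ and $q/\varepsilon$ are bounded as $\varepsilon\to0$. Along a subsequence they converge to $w$, $X$ and $Q$, the first weakly in the complexification of $\mathcal X$.

In (2), replace the three integrals by $\int_0^1\tilde u\varphi$, $(s-1)\varphi(1)$ and $\int_0^1\tilde u_y\varphi'$. Each changes by $O(\varepsilon^2e^{-2\mu t})$. Replacing $K$ by its derivative changes $q$ by $o(\varepsilon)e^{-\mu t}$. We transform, divide by $\varepsilon$ and pass to the limit. With $Y=1+pX$, this gives
$$p\int_0^1w\varphi+Y\varphi(1)=e^{-pD}Q\varphi(0)-\int_0^1w'\varphi',\qquad Q=-c_0X-c_1e^{-pD}Q+\int_0^1gw'.$$

The first identity says that $w''=pw$, $-w'(1)=Y$ and $-w'(0)=e^{-pD}Q$. Since $w(1)=0$, we get $-w'(x)=Y\cosh(\sqrt p\,(1-x))$. Multiplying the second identity by $p$ now yields
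$$Y\chi(p)=c_0e^{-pD}.$$

It remains to show that $c_0\ne0$. Since $|X|\le M/(\mu+\operatorname{Re}p)$, we have $Y\neq0$ when $|p|$ is small. If $c_0$ were zero, $\chi$ would vanish near the origin and hence everywhere, contradicting (9). ∎

Through Section 6 we use only (10).

### 4.2 A positive real function

The next lemma is a form of the Hermite–Biehler property [15].

**Lemma 2.** *Assume (10). For each $\nu<\mu$ there is $C$ such that $1/|\chi(p)|\le Ce^{C\sqrt{|p|}}$ on $\operatorname{Re}p\ge-\nu$. Moreover,*
$$\operatorname{Re}\frac{\chi'(p)}{\chi(p)}\ge-\frac D2\qquad\text{for }\operatorname{Re}p>-\mu.\tag{11}$$

*Proof.* Consider the disc with center $x_1+i\omega$ and radius $x_1+\mu$. For a suitable $C$ independent of $\omega$, the function $C(1+\sqrt{|\omega|})-\log|\chi|$ is positive and harmonic there. By (9), its value at the center is at most $C(1+\sqrt{|\omega|})$. Harnack's inequality gives the first claim for $-\nu\le\operatorname{Re}p\le x_1$, and (9) covers the rest.

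Now fix $x_0>-\mu$. For $\operatorname{Re}z\ge0$ put
$$\Theta(z)=\frac{e^{-zD}\chi(x_0-z)}{\chi(x_0+z)}=\frac{e^{-zD}P(x_0-z)+e^{-x_0D}N(x_0-z)}{\chi(x_0+z)}.$$
This function is holomorphic and $O(e^{C\sqrt{|z|}})$, and it has modulus one on the imaginary axis. The Phragmén–Lindelöf principle gives $|\Theta|\le1$. Therefore $\partial_x\log|\Theta(x+i\omega)|\le0$ at $x=0$, which is (11) at $p=x_0+i\omega$. ∎

## 5 BOUNDS FOR EVERY DELAY

### 5.1 A trace inequality

Let $\vartheta(t)=\sum_{n\ge1}e^{-\lambda_nt}$. Then $1+\vartheta$ is the trace of the linearized open-loop semigroup.

**Lemma 3.** *Assume (10). Let $\varphi\in L_2(0,D)$ be real, extend it by zero, and put $a(t)=\int\varphi(r)\varphi(r+t)\,dr$. Then*
$$\frac D2\,a(0)+\int_0^De^{\mu t}\big(1+\vartheta(t)\big)a(t)\,dt\ge0.\tag{12}$$

*Proof.* Since $\vartheta$ is integrable, it suffices to take $\varphi\in C_c^\infty(0,D)$ and to replace $\mu$ by any $\nu<\mu$. Then $a$ is supported in $[-D',D']$ for some $D'<D$. The function $\hat a(z)=\int a(t)e^{zt}dt$ is nonnegative on the imaginary axis and is $O\big((1+|z|)^{-4}e^{D'|\operatorname{Re}z|}\big)$.

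By (11), $Z(z)=D/2+(\chi'/\chi)(z-\nu)$ has nonnegative real part for $\operatorname{Re}z>\nu-\mu$. Hence $Z=O(1+|z|^2)$ for $\operatorname{Re}z\ge0$, and the integral
$$\frac1{2\pi i}\int_{\operatorname{Re}z=x}Z(z)\hat a(z)\,dz$$
does not depend on $x\ge0$. At $x=0$ it is real and nonnegative.

For large $\operatorname{Re}z$ and $p=z-\nu$, the product formula for $P$ gives
$$Z(z)=\frac D2+\int_0^\infty e^{-zt}e^{\nu t}\big(1+\vartheta(t)\big)dt+\frac d{dp}\log\big(1+L(p)e^{-pD}\big).$$
The last term is $O(e^{-Dx})$ by Cauchy's estimate, so its contribution tends to zero as $x\to\infty$. By Fourier inversion, the other two terms contribute the left side of (12), with $\nu$ in place of $\mu$. ∎

The gains do not appear in (12). The same proof applies to any single-input plant $\dot x=\mathsf Ax+\mathsf Bq(t-D)$ under linear static state feedback, with $\operatorname{tr}e^{\mathsf At}$ in place of $1+\vartheta$.

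### 5.2 Proof of Theorem 1(a)

Take $\varphi(t)=t-D/2$. Then $a(t)=a(0)A(t/D)$ on $[0,D]$, where $A(r)=1-3r+2r^3$. With $m=\mu D$, inequality (12) reads
$$\frac12+I(m)+\int_0^1e^{mr}A(r)\vartheta(Dr)\,dr\ge0,\tag{13}$$
where
$$I(m):=\int_0^1e^{mr}A(r)\,dr=-\frac1m-\frac3{m^2}+\frac{12-3(m-2)^2e^m}{m^4}.$$

On $(0,1)$ the polynomial $A$ changes sign only at $r_0=(\sqrt3-1)/2<0.37$. For $r\le r_0$ we have $e^{-3r}\ge1-3r+\frac92r^2(1-r)\ge A(r)$. Hence
$$e^{mr}A(r)\le1\qquad\text{for }0\le r\le1,\ m\le3.\tag{14}$$
For real $j>-1$ we also have
$$\int_0^1r^jA(r)\,dr=\frac{-3j}{(j+1)(j+2)(j+4)}.\tag{15}$$

Suppose that $\mu D\ge5/2$. Decreasing $\mu$ preserves (10), so (13) holds with $m=5/2$. Poisson summation gives $\vartheta(t)=(4\pi t)^{-1/2}\sum_{j\in\mathbb Z}(-1)^je^{-j^2/t}$. The series alternates, so
$$0\le(4\pi t)^{-1/2}-\vartheta(t)\le(\pi t)^{-1/2}e^{-1/t}\le(2\pi e)^{-1/2}<\tfrac14.$$
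Expanding $e^{mr}$, applying (15) and dropping negative terms, we find at $m=5/2$ that
$$\int_0^1e^{mr}A(r)r^{-1/2}dr\le\frac47-\frac{4m}{45}-\frac{18m^2}{385}-\frac{10m^3}{819}<0.$$

By these two estimates and (14), the integral in (13) is at most
$$\frac14\int_{r_0}^1e^{mr}|A(r)|\,dr\le\frac14\big(r_0-I(m)\big).$$
Since $I(5/2)<-0.8$, the left side of (13) is less than $0.5-0.6+0.0925<0$. This contradiction shows that $\mu D<5/2$.

Return to $m=\mu D$. By (14), the integral in (13) is at most $\int_0^\infty\vartheta(Dr)\,dr=1/(2D)$. By (15), $I$ is concave for $m\ge0$, and $I(2)=I'(2)=-\frac12$. Thus (13) gives $(m-2)/2\le1/(2D)$, which completes the proof. ∎

## 6 THE EXACT BOUND FOR LONG DELAYS

Suppose that $D\ge5/2$ and that (10) holds with $\mu>2/D$. Fix $\nu\in(2/D,\mu)$. Section 5 shows that $\nu<1$. We derive a contradiction when $D$ is large.

### 6.1 Reduction to the sign of an integral

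Put
$$R(z)=\cosh\sqrt{z-\nu}=\cos\sqrt\nu\,\prod_n\Big(1+\frac z{\lambda_n-\nu}\Big),\qquad G(z)=\frac{e^{\nu D}N(z-\nu)}{R(z)},\qquad b=G(0).$$
Then $\chi(z-\nu)=R(z)\big(z-\nu+G(z)e^{-zD}\big)$. By (9) and (10), $\chi(-\nu)>0$, so $b>\nu>2/D$.

We have $R'(0)/R(0)=\tan\sqrt\nu/(2\sqrt\nu)<1<D/2$. Therefore (11) at $p=-\nu$ gives
$$\frac{1+G'(0)-bD}{b-\nu}\ge-D,\qquad\text{that is,}\qquad\nu D\le1+G'(0).$$
The function $U(z)=G(z)/(z+b)$ is bounded and holomorphic on $\operatorname{Re}z\ge0$, and $U(0)=1$. In terms of $U$, the last inequality is
$$\nu D\le2+bU'(0).\tag{16}$$

Apply the Poisson formula to $(U(x)-1)/x$ and let $x\downarrow0$. Since $\operatorname{Re}U(i\omega)-1=O(\omega^2)$ near zero, dominated convergence gives
$$U'(0)=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}U(i\omega)-1}{\omega^2}\,d\omega\le-\frac1{2\pi}\int_{\mathbb R}\frac{1-|U(i\omega)|^2}{\omega^2}\,d\omega=-\frac1{2\pi}\int_{\mathbb R}V\sigma\,d\omega,\tag{17}$$
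where
$$V(\omega)=\frac{(\omega^2+b^2)R(i\omega)R(-i\omega)-e^{2\nu D}N(i\omega-\nu)N(-i\omega-\nu)}{\omega^2},\qquad\sigma(\omega)=\frac1{(\omega^2+b^2)|R(i\omega)|^2}.$$
The function $V$ is even, entire, real on $\mathbb R$ and $O(e^{C\sqrt{|\omega|}})$, and $V\sigma$ is integrable. By (16) and (17), it suffices to prove that $\int V\sigma\ge0$.

### 6.2 An averaged bound on the loop gain

**Lemma 4.** *Let $h$ be entire and nonnegative on $\mathbb R$, with $|h(\omega)|\le C\exp(D|\operatorname{Im}\omega|-\delta|\omega|^{2/3})$ for some $C,\delta>0$. Then $\int_{\mathbb R}\omega^2Vh\,d\omega\ge0$.*

*Proof.* With $p=i\omega-\nu$, define
$$W(\omega)=\omega^2V(\omega)-(b^2-\nu^2)R(i\omega)R(-i\omega),\qquad\mathcal T(\omega)=\frac{N(p)e^{-pD}}{\chi(p)}.$$
For real $\omega$ we have $W=|P(p)|^2-|N(p)e^{-pD}|^2$, and therefore $1-2\operatorname{Re}\mathcal T=W/|\chi(p)|^2$.

By Lemma 2, $\mathcal T$ is holomorphic and $O(e^{C\sqrt{|\omega|}-D|\operatorname{Im}\omega|})$ in the closed lower half-plane. Closing the contour there gives $\int Wh\mathcal T\,d\omega=0$. Since $b>\nu$, it follows that
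$$\int\omega^2Vh\ge\int Wh=\int Wh\,(1-2\operatorname{Re}\mathcal T)=\int\frac{W^2h}{|\chi|^2}\ge0.\qquad∎$$

We build test functions from the classical product
$$\phi(y)=\prod_{j\ge1}\frac{\sin\big(y/(6j^{3/2})\big)}{y/(6j^{3/2})}.$$
We have $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}\min\{1,1/|\zeta|\}$ and $\sum_j j^{-3/2}<3$. Counting the factors with $|\zeta|\ge e$ gives $|\phi(y)|\le C\exp(\frac12|\operatorname{Im}y|-\delta|y|^{2/3})$.

Let $\Lambda(y)$ be the multiple of $\int_y^\infty r\phi(r)^2dr$ that has integral one over $\mathbb R$. This fixed kernel is even and entire. It is nonnegative and nonincreasing on $[0,\infty)$. Integrating along horizontal rays gives $|\Lambda(y)|\le C\exp(|\operatorname{Im}y|-\delta'|y|^{2/3})$ for some $\delta'>0$.

Put $J(\omega)=\omega V(\omega)$ and define the even function
$$V_D(\omega)=\frac1\omega\int_{\mathbb R}\Lambda(y)\,J(\omega+y/D)\,dy.$$
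For fixed $\omega>0$, the function
$$h(\xi)=\frac D{2\xi}\Big(\Lambda\big(D(\xi-\omega)\big)-\Lambda\big(D(\xi+\omega)\big)\Big)$$
satisfies the hypotheses of Lemma 4. Since $J$ is odd, $\int\xi^2V(\xi)h(\xi)\,d\xi=\omega V_D(\omega)$. Hence
$$V_D\ge0\quad\text{on }\mathbb R.\tag{18}$$

### 6.3 Proof of Theorem 1(b)

The thermal modes are too sparse to let $V$ vary much on the frequency scale $1/D$, whatever the gains. The precise statement is proved in Appendix A.

**Lemma 5.** *There is an absolute constant $C_0$ such that $\int|V_D-V|\sigma\le(C_0/D)\int|V|\sigma$.*

Let $D\ge D_0:=\max\{5/2,2C_0\}$. By (18), the negative part $V_-$ is at most $|V_D-V|$. Thus
$$\int V\sigma=\int|V|\sigma-2\int V_-\sigma\ge\Big(1-\frac{2C_0}D\Big)\int|V|\sigma\ge0.$$
Now (16) and (17) give $\nu D\le2$, contrary to the choice of $\nu$. ∎

The spectral bound just proved does require a long delay. At moderate delays, feeding back the profile moves all characteristic roots beyond $-2/D$, as Appendix B shows.

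**Proposition 1.** *If $8/\pi^2<D\le12/\pi^2$, there are $c_0$, $c_1$ and $g$ for which (10) holds with some $\mu>2/D$.*

## 7 ANALYSIS OF THE EXPLICIT LAW

### 7.1 Physical constraints

Since $u_x(0,t)=-q(t-D)$, equations (3) and (7) form a closed system for $(E,q)$. It is solved by the method of steps.

**Lemma 6.** *Under the hypotheses of Theorem 2, $q$ and $E$ are positive for $t\geq0$, and*
$$Dq(t)+E(t)\le CE(0)(1+t/D)^2e^{-2t/D}$$
*with an absolute constant $C$.*

*Proof.* Put
$$y(\theta)=\tfrac14e^2D\,e^{2\theta}q(D\theta),\qquad\mathcal E(\theta)=e^{2\theta}E(D\theta),\qquad B=\tfrac14e^2D\sup_{[-D,0)}q.$$
Then $0\le y\le B$ on $[-1,0)$, and (6) gives $E(0)>3B$. For $\theta\ge0$,
$$y(\theta)+y(\theta-1)=\mathcal E(\theta),\qquad\mathcal E'(\theta)=2\mathcal E(\theta)-4y(\theta-1)=2\big(y(\theta)-y(\theta-1)\big).$$
On $[0,1)$ we have $\mathcal E'\ge2\mathcal E-4B$. Hence $\mathcal E\ge E(0)$ and $y\ge E(0)-B>0$ there.

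For later times, let a bar denote the mean over $[\theta-1,\theta]$. Integrating the equation for $\mathcal E$ gives
$$y(\theta)+y(\theta-1)=2\bar y(\theta)+\gamma,\qquad\gamma=E(0)-2\bar y(0)\in(B,E(0)].\tag{19}$$
By (19), the weighted mean $n(\theta)=\int_0^16r(1-r)y(\theta-r)\,dr$ satisfies $n''=6\gamma$. Thus $n=n_0+n_1\theta+3\gamma\theta^2$, where
$$0\le n_0\le B,\qquad n_1=12\int_{-1}^0\big(\theta+\tfrac12\big)y(\theta)\,d\theta,\qquad|n_1|\le\tfrac32B.$$
The polynomial
$$y_*(\theta)=n_0+n_1\big(\theta+\tfrac12\big)+\gamma\Big(3\big(\theta+\tfrac12\big)^2-\tfrac3{20}\Big)$$
also solves (19) and has the same weighted mean. So $\eta=y-y_*$ has weighted mean zero and satisfies
$$\eta(\theta)+\eta(\theta-1)=2\bar\eta(\theta).\tag{20}$$

By (20), the variance $v^2=\int_{\theta-1}^\theta\eta^2-\bar\eta(\theta)^2$ has zero derivative. We estimate it at $\theta=0$. On $[-1,0]$, subtracting the orthogonal projection $n_1(\theta+\frac12)$ does not increase the variance of $y$, and $3(\theta+\frac12)^2$ has variance $1/20$. Hence $v\le B/2+\gamma/\sqrt{20}$.

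Since the weighted mean of $\eta$ vanishes,
$$|\bar\eta(\theta)|=\left|\int_0^1\big(1-6r(1-r)\big)\big(\eta(\theta-r)-\bar\eta(\theta)\big)dr\right|\le\frac v{\sqrt5}\le\frac B4+\frac\gamma{10}.$$
On $[-1,0)$ we have $|\eta|\le\frac74B+\frac35\gamma$. Iterating (20) therefore gives
$$|\eta(\theta)|\le\tfrac74B+\tfrac35\gamma+(\theta+1)\big(\tfrac12B+\tfrac15\gamma\big).$$
For $\theta\ge1$ it follows from $\gamma>B$ that
$$y(\theta)\ge\gamma\big(3\theta^2+\tfrac{14}5\theta-\tfrac15\big)-B(2\theta+3)>0.$$
The same estimates give $y\le CE(0)(1+\theta)^2$ for $\theta\geq0$. The claims about $E$ follow from $\mathcal E(\theta)=y(\theta)+y(\theta-1)$. ∎

### 7.2 Stability analysis

**Lemma 7.** *Let Assumption 1 hold and let $0<\mu<\lambda_1$. Suppose that $f$ is piecewise $C^1$ and that $f(t),E(t)\in[0,Be^{-\mu t}]$ for all $t\geq0$. Then*
$$\|u(\cdot,t)\|_{\mathcal H_1}+|s(t)-1|\le C(\mu)\big(B+\|u_0\|_{\mathcal H_1}\big)e^{-\mu t}.$$

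*Proof.* Since $u\ge0$ and $E\ge0$, we have $s\le1$. The flux $j=-u_x$ solves the heat equation, with $j(0,t)=f(t)$. At the interface $j=\dot s\ge0$, and differentiating $u(s(t),t)=0$ gives $j_x=-j^2$ there.

The function $j^*=Be^{-\mu t}\cos(\sqrt\mu\,(1-x))/\cos\sqrt\mu$ also solves the heat equation. It satisfies $j^*\ge0$ and $j^*_x\ge0$ on $[0,1]$. The excess $d=(j-j^*)_+$ vanishes at $x=0$, and $0\le d\le j$ at $x=s$. Between the jumps of $f$, with norms in $L_2(0,s)$,
$$\frac12\frac d{dt}\|d\|^2=-\|d_x\|^2+\Big[-d\,(j^2+j^*_x)+\tfrac12jd^2\Big]_{x=s}\le-\|d_x\|^2\le-\lambda_1\|d\|^2.$$
The same final inequality holds for $(-j)_+$, which vanishes at both ends. These norms are continuous in time, so
$$\|u_x(\cdot,t)\|\le2\|u_0'\|e^{-\lambda_1t}+Be^{-\mu t}/\cos\sqrt\mu.$$
Finally, $|u|\le\|u_x\|$ and $1-s=E+\int_0^su\,dx$. ∎

*Proof of Theorem 2.* Apply the input of Lemma 6 to (1). It is nonnegative, so the solution is global, with $u\ge0$ and $\dot s\ge0$. By (3), this is the closed-loop solution, and $E>0$ gives $s<1$. The estimate follows from Lemmas 6 and 7, condition (6) and $E(0)\le1-s_0$. ∎

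## 8 RELATION TO THE PREDICTOR

### 8.1 Proof of Corollary 1

We first show that no law, with or without memory, safely achieves a rate above $\lambda_1$. Take a solution as in Definition 2 with $q\geq0$, and fix $0<\ell<1$. For large $t$ we have $s(t)>\ell$, and $u>0$ in the liquid by the strong maximum principle. The positive quantity $\Psi=\int_0^\ell u\cos(\pi x/(2\ell))\,dx$ satisfies
$$\dot\Psi=f+\frac\pi{2\ell}u(\ell,t)-\frac{\lambda_1}{\ell^2}\Psi\ge-\frac{\lambda_1}{\ell^2}\Psi.$$
Thus $\mu\le\lambda_1/\ell^2$, and we let $\ell\uparrow1$. Together with Theorems 1 and 2, this proves the statements about $\mu_*$.

For the predictor (4) and the data of Definition 2, equation (3) gives $q(t)=c\varepsilon e^{-ct}$, as in [2]. Moreover, $E=q/c+\int_{t-D}^tq$. By Lemma 7, every rate below $\min\{c,\lambda_1\}$ is achieved safely. ∎

**Remark 1.** Differentiability cannot be dropped from Theorem 1. From the data of Definition 2, the law $q=(E/D+u_x(0,t))_+$ commands $\varepsilon/D$ on $[0,D)$ and zero afterwards. By Lemma 7 it achieves every rate below $\lambda_1$. This is an instance of the act-and-wait idea [16]. We claim nothing about this law for other input histories.

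### 8.2 Numerical illustration

The zinc example of [2] has $s_{\rm r}=0.15$ m, $\tau\approx496$ s and a delay of $120$ s. The delay is below $8\tau/\pi^2\approx402$ s. The initial deficit is about $3.0\times10^7$ J/m², while the right side of (6) corresponds to $3.6\times10^5$ J/m². In that example the memoryless law (7) is therefore safe and has the best possible safe asymptotic rate.

For a layer with $s_{\rm r}=1$ cm and the same delay, $\tau\approx2.2$ s. The optimal rate of smooth memoryless feedback then lies between $0.0166$ and $0.0169\ {\rm s}^{-1}$. The predictor approaches $1.12\ {\rm s}^{-1}$, which is about 66 times faster.

## 9 CONCLUSIONS

Among laws differentiable at the equilibrium, the input memory of [2] can be removed at no cost in the safe decay rate when the delay is at most $8/\pi^2$ diffusion times. Beyond $10/\pi^2$ diffusion times it cannot. For all sufficiently long delays, the optimal rate without memory is exactly $2/D$.

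The constant $D_0$ has not been computed here. For $8/\pi^2<D<D_0$, the optimal safe rate is determined only within the factor $\min\{5/4,\,1+1/(2D)\}$. Proposition 1 suggests that its exact value in part of this range depends on the thermal spectrum.

## APPENDIX A: PROOF OF LEMMA 5

All constants $C$ in this appendix are absolute. Put
$$\mathcal N=\int|V|\sigma,\qquad\ell=1+b,\qquad\varrho(\omega)=\frac1{(\omega^2+\ell^2)|R(i\omega)|^2}.$$
Since $\lambda_n-\nu\ge\lambda_n/2$, the product for $R$ gives, for $\operatorname{Re}z\ge0$ and any complex $\zeta$,
$$|R(z)|\ge\tfrac12,\qquad\left|\frac{R(z+\zeta)}{R(z)}\right|\le\prod_n\Big(1+\frac{2|\zeta|}{\lambda_n}\Big)\le e^{\sqrt{2|\zeta|}}.\tag{A1}$$
Consequently, for real $\omega$ and $y$,
$$\varrho(\omega)\le Ce^{C\sqrt{|y|}}\varrho(\omega+y).\tag{A2}$$

**Derivatives of $V$.** In the right half-plane, $V(-iz)/R(z)^2$ has order at most $1/2$. It is bounded on the imaginary axis, so it is bounded throughout by the Phragmén–Lindelöf principle. After division by $(z+b)^2$ it belongs to the Hardy space $H^1$, with boundary norm $\mathcal N$. Its $L_1$ norm on each vertical line is therefore at most $\mathcal N$. By (A1), and since $V$ is real on $\mathbb R$,
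$$\int_{\mathbb R}|V(\omega+ix)|\,\varrho(\omega)\,d\omega\le C\mathcal N\qquad\text{for }|x|\le1.$$

Let $V^*(\omega)$ be the area integral of $|V|$ over the unit disc centered at the real point $\omega$. Cauchy's estimates, the last inequality and (A2) give
$$\max_{0\le j\le3}|V^{(j)}|\le CV^*,\qquad\int V^*\varrho\le C\mathcal N,\qquad\sup V^*\varrho\le C\mathcal N.\tag{A3}$$

**Second differences.** For real $y$ define
$$\Gamma_y(\omega)=\frac{J(\omega+y)+J(\omega-y)-2J(\omega)}\omega=\frac{y^2}\omega\int_{-1}^1(1-|r|)J''(\omega+ry)\,dr.$$

For $|\omega|\ge1$ we have $\sigma\le3\varrho$ and $|J''(\omega+ry)|\le C|\omega|(1+|y|)V^*(\omega+ry)$. By (A2) and (A3),
$$\int_{|\omega|\ge1}|\Gamma_y|\sigma\le Cy^2e^{C\sqrt{|y|}}\mathcal N.$$

For $|\omega|\le1$ we use that the numerator of $\Gamma_y$ vanishes at $\omega=0$. The mean value theorem, (A2), (A3) and $1/\varrho(0)\le\ell^2$ give
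$$|\Gamma_y(\omega)|\le y^2\sup_{|\xi|\le1+|y|}|J'''(\xi)|\le Cy^2e^{C\sqrt{|y|}}\ell^2\mathcal N.$$
Since $b>2/D$, we also have $\ell^2\int_{-1}^1\sigma\le4\ell^2\min\{\pi/b,\,2/b^2\}\le CD$.

Together these estimates give $\int|\Gamma_y|\sigma\le CDy^2e^{C\sqrt{|y|}}\mathcal N$. Because $\Lambda$ is even and has integral one, $V_D-V=\frac12\int\Lambda(y)\Gamma_{y/D}\,dy$. Therefore
$$\int|V_D-V|\sigma\le\frac{C\mathcal N}D\int\Lambda(y)\,y^2e^{C\sqrt{|y|}}\,dy.$$
The last integral is a finite absolute constant. ∎

## APPENDIX B: PROOF OF PROPOSITION 1

Put $z=pD+2$, $d_0=2$, $d_1=\lambda_1D-2\in(0,1]$ and $d_2=9\lambda_1D-2$. For small $\delta>0$, partial fractions give a real proper rational function $S$, with simple poles at $-d_0,-d_1,-d_2$, such that
$$\operatorname{Re}S(i\omega)=\frac{\omega^2(\omega^2-\delta)(80-\omega^2)}{\prod_{j=0}^2(\omega^2+d_j^2)}.$$
Then $S(z)=S_1z+S_2z^2+O(z^3)$ with $S_2>0$. As in (17),
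$$S_1=\frac1\pi\int\frac{\operatorname{Re}S(i\omega)}{\omega^2}\,d\omega\ \longrightarrow\ \frac{80-(d_0d_1+d_0d_2+d_1d_2)}{(d_0+d_1)(d_0+d_2)(d_1+d_2)}\qquad\text{as }\delta\to0.$$
The numerator equals $84-9(\lambda_1D)^2>0$. Fix $\delta\in(0,1)$ for which $S_1>0$.

For small $\epsilon>0$ choose
$$L(p)=e^{-2}\,\frac{z+2}{z-2}\,\big(1+\epsilon S(z)+\epsilon^3\big).$$
This proper rational function has simple poles only at $p=0,-\lambda_1,-\lambda_2$. It has the required form $N/P$, because $g(x)=\sin(\sqrt{\lambda_n}\,x)$ contributes $\sqrt{\lambda_n}/(p+\lambda_n)$ to $N/P$.

In $\operatorname{Re}z\ge-d_1/2$, the zeros of $\chi$ are the solutions of
$$F(z):=\frac{2-z}{2+z}\,e^{z}-1=\epsilon S(z)+\epsilon^3.$$
The function $F$ has a triple zero at the origin, where $F=-z^3/12+O(z^5)$. Its other zeros are simple and equal $i\omega_j$, where $\omega_j\neq0$ is real and $\tan(\omega_j/2)=\omega_j/2$. In particular, $\omega_j^2>80.7$.

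In this half-plane $S$ is bounded, and $|F|$ is bounded below outside discs of a fixed small radius around its zeros. By Rouché's theorem, all solutions for small $\epsilon$ are perturbations of these zeros.

Since $F'(i\omega_j)=\omega_j^2/(\omega_j^2+4)$, the simple zeros acquire the real parts
$$\epsilon\,(1+4/\omega_j^2)\operatorname{Re}S(i\omega_j)+O(\epsilon^2),$$
uniformly in $j$. These are bounded above by a negative multiple of $\epsilon$. The triple zero splits into
$$-\epsilon^2/S_1+o(\epsilon^2)\qquad\text{and}\qquad\pm i\sqrt{12S_1\epsilon}-6S_2\epsilon+O(\epsilon^{3/2}).$$
For small $\epsilon$, the supremum of $\operatorname{Re}z$ over all zeros of $\chi$ is therefore negative. This is (10) with some $\mu>2/D$. ∎
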